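\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\eps{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A sharp sampling threshold for filter-type estimation\\ of cyclic long-memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayache, Kravchenko and Olenko, 2024, estimated the pole location $s_0$ and the memory parameter $\alpha$ of a cyclic long-memory Gaussian process from complete grids whose step tends to zero rapidly. This paper allows an arbitrary set of sampling times. Up to logarithmic factors, and apart from aliasing, strongly consistent estimators exist if and only if the series $\sum|n-m|^{4\alpha-2}$ diverges, where the sum is over distant pairs of unit cells that contain observations. For a grid of fixed step in $[-\theta,\theta]$, with arbitrary gaps that leave a positive proportion of triples of adjacent points, the errors are almost surely $O(\theta^{-1+\eps})$ for $s_0$ and $O(\theta^{-4/9}\log^2\theta)$ for $\alpha$. The same rates hold under the hypotheses of the earlier theorem, whose bound is never smaller than $\theta^{-2/9}$. The results are applied to Poisson sampling with vanishing intensity.
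\end{abstract}

\section{Introduction}

A stationary process has cyclic long memory when its spectral density has a pole at a non-zero frequency $s_0$. Its covariance function then oscillates and decays like $|t|^{2\alpha-1}$. In physical records both $s_0$ and $\alpha$ are usually unknown, and the observation times are often irregular and outside the control of the statistician. One would like to know which sets of times determine the two parameters.

For complete equally spaced series of length $n$ the estimation problem is well studied. Giraitis, Hidalgo and Robinson \cite{GHR} obtained the rate $n^{-1}$ for the pole in parametric models. Semiparametric estimators of both parameters were given by Hidalgo and Soulier \cite{HS} and by Hidalgo \cite{H}. For a pole at the origin, Andrews and Guggenberger \cite{AG} showed how fitting even polynomial terms reduces the bias. With four derivatives this gives the rate $n^{-4/9}$.

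Most work on irregular data assumes a particular stationary sampling mechanism. Random sampling as a remedy for aliasing goes back to \cite{SS,Masry}. Wavelet methods for random times and for missing values were developed in \cite{BB,MP}. Long-memory processes with a pole at the origin that are observed at renewal times were studied in \cite{OPR,OP}. We know of no result that describes the sampling sets from which long-memory parameters can be estimated.

Filter estimators of $(s_0,\alpha)$ for continuous records were introduced in \cite{AAFO} and shown to be asymptotically normal in \cite{AFNO}. The closest work to ours is that of Ayache, Kravchenko and Olenko \cite{AKO}, who adapted these estimators to discrete data. Their main theorem needs a complete grid in $[-\theta,\theta]$ with more than $\theta^2$ points. Its error bound is at best of order $\theta^{-2/9}$, see Remark~\ref{rem:compare}.

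We replace these sampling conditions by a single condition, which applies to any set of times and is necessary up to logarithmic factors. Every sampling set has a critical value $\alpha^*$, determined by the number of its pairs at each distance. Above $\alpha^*$, and in the absence of aliasing, one pair of estimators is strongly consistent. Below $\alpha^*$, different parameters can produce equivalent laws. For example, $\theta^{2/3}$ suitably spread observations suffice for every $\alpha$. We also improve both rates of \cite{AKO}. The exponents $1$ and $4/9$ are familiar from complete series. What is new is that they persist under arbitrary gaps.

The proofs use products of observations at distant times in place of squares of filter coefficients, so no integral has to be approximated. The main step extracts from an arbitrary set a system of weights with small energy. It borrows the idea of Frostman measures from potential theory \cite{Mat}. The converse uses the Hilbert--Schmidt method for equivalence of Gaussian measures \cite{IR}. Other statistical uses of equivalence and orthogonality can be found in \cite{Zhang,FH}.

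Section~\ref{sec:def} describes the model and the sampling schemes. Section~\ref{sec:first} constructs the weights and the first statistic. Section~\ref{sec:second} introduces a second statistic and derives the rates. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists open questions.

\section{Definitions and assumptions}\label{sec:def}

The letters $C,c$ denote positive constants that may change from line to line. Constants in almost sure $O(\cdot)$ bounds may be random. The cardinality of a set $J\subset\Z$ is $|J|$, and $[\cdot]$ is the integer part.

Throughout, $X(t)$, $t\in\R$, is a measurable centred stationary real Gaussian process with covariance function $B(t)=\int_\R e^{it\lambda}f(\lambda)\,d\lambda$.

\begin{assumption}\label{A1}
For some $s_0>0$ and $\alpha\in(0,1/2)$,
\[
f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},
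\]
where $h\in C^4(\R)$ is even and non-negative, $h(s_0)>0$, and $|h^{(i)}(\lambda)|\le C/(1+|\lambda|)$ for $0\le i\le4$.
\end{assumption}

We always write $\beta=1-2\alpha\in(0,1)$.

\begin{remark}
The conditions $s_0>1$, $h(0)=1$ and $h^{(i)}(0)=0$, $1\le i\le4$, of \cite{AKO} are not needed. On the other hand, \cite{AKO} imposes only boundedness and an integral condition on the tails of $h$. We use the pointwise decay to control high frequencies when the sampling is not dense. Corollary~\ref{cor} removes it for the grids of \cite{AKO}.
\end{remark}

The process is observed at the points of a known set $\Lambda\subset\R$.

\begin{definition}
A set $E\subset\Z$ is a skeleton of $\Lambda$ if the Hausdorff distance between $E$ and $\Lambda$ is finite. For $p\ge0$ and $L\ge2$ put
\[
W_p(\alpha,L)=\sum_{\substack{n,m\in E\\ n-m\ge L}}\frac{(n-m)^{4\alpha-2}}{\log^p(n-m)},
\]
and let $\mathcal A$ be the set of $\alpha\in(0,1/2)$ such that $W_p(\alpha,L)=\infty$ for all $p$ and $L$.
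\end{definition}

One can always take $E=\{[t]:t\in\Lambda\}$. Let $N(L)\le\infty$ be the number of pairs $(n,m)\in E^2$ with $L\le n-m<2L$, and put
\begin{equation}\label{crit}
\kappa=\limsup_{k\to\infty}\frac{\log(1+N(2^k))}{\log 2^k},\qquad \alpha^*=\frac{2-\kappa}{4}.
\end{equation}
If $\alpha>\alpha^*$, then $\alpha\in\mathcal A$. If $\alpha<\alpha^*$, then $W_0(\alpha,L)<\infty$ for large $L$.

On the grid $\delta\Z$ the frequencies $s_0$ and $s_0+2\pi/\delta$ give the same oscillation. To estimate $s_0$ we exclude such aliasing by a local condition, which does not restrict the skeleton.

\begin{assumption}\label{A2}
One of the following holds.
\begin{itemize}
\item[(a)] For a known $\delta>0$, each point of $\Lambda$ belongs to a triple $\{t-\delta,t,t+\delta\}\subset\Lambda$, and $s_0\in\cS:=(0,\pi/\delta)$.
\item[(b)] The set $\Lambda$ is random, independent of $X$, and has a non-random skeleton $E$. It contains independent points $\tau_n$, $n\in E$, such that $|\tau_n-n|\le D$ and $\tau_n$ has a density bounded by $D$, for a known $D$. In this case $\cS:=(0,\infty)$.
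\end{itemize}
\end{assumption}

Case (b) covers any sequence of times subject to an arbitrarily small recorded uniform jitter. The next assumption is used only for rates.

\begin{assumption}\label{A3}
For a known $\delta<\pi/s_0$, the set $E=\{n\in\Z:(n-1)\delta,\,n\delta,\,(n+1)\delta\in\Lambda\}$ satisfies $|E\cap(-j,j)|\ge8\rho j$ for some $\rho>0$ and all large $j$.
\end{assumption}

We will often use the following bound \cite[Theorem 6.7]{Jan}. If $Z$ is a quadratic form in a centred Gaussian vector, then, with absolute constants,
\begin{equation}\label{chaos}
P\big(|Z-\E Z|>x\sqrt{\Var Z}\big)\le Ce^{-cx},\qquad x>0.
\end{equation}

\section{First discrete statistics}\label{sec:first}

This section shows that the covariance function can be recovered at large lags whenever $\alpha\in\mathcal A$.

\begin{lemma}\label{L:cov}
Under Assumption~\ref{A1} there is $c_0>0$ such that $B(t)=c_0|t|^{-\beta}\cos(s_0t)+O(|t|^{-1})$ as $|t|\to\infty$. In particular, $|B(t)|\le C(1+|t|)^{-\beta}$.
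\end{lemma}

\begin{proof}
Let $g(x)=h(s_0)(2s_0)^{-2\alpha}|x|^{\beta-1}e^{-|x|}$. The function $f(\lambda)-g(\lambda-s_0)-g(\lambda+s_0)$ is integrable and absolutely continuous, with an integrable derivative. Its Fourier transform is therefore $O(|t|^{-1})$. It remains to note that
\[
\int_\R e^{itx}|x|^{\beta-1}e^{-|x|}dx=2\Gamma(\beta)\re(1-it)^{-\beta}
=2\Gamma(\beta)\cos(\pi\beta/2)|t|^{-\beta}+O(|t|^{-\beta-1}).\qedhere
\]
\end{proof}

\begin{definition}
A weight is a finitely supported probability measure $w$ on $\R^2$. Its energy at the scale $a$ is
\[
\I_\beta(w,a)=\iint\frac{a^{2\beta}\,dw(t,u)\,dw(t',u')}{(1+|t-t'|)^\beta(1+|u-u'|)^\beta}.
\]
A sequence $(w_j,a_j)$ is admissible if $a_j\ge\sqrt j$ for large $j$, if $t-u=a_j+O(a_j/\log a_j)$ uniformly on the support of $w_j$, and if $\I_\beta(w_j,a_j)=O(\log^{-p}a_j)$ for every $p$.
\end{definition}

In the next two lemmas an interval is a set of consecutive integers.

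\begin{lemma}\label{L:energy}
Let $r\ge2$. Let $J_1<\dots<J_\nu$ and $J'_1<\dots<J'_\nu$ be two families of disjoint intervals of length at least $r$. Let $\mu_k$ and $\mu_k'$ be probability measures on $J_k$ and $J_k'$ that give every interval $J$ mass at most $C_0(|J|/r)^\beta$. Then $w=\nu^{-1}\sum_k\mu'_k\otimes\mu_k$ satisfies
\[
\I_\beta(w,r)\le C\nu^{-\beta}\log^2r,
\]
where $C$ depends only on $C_0$ and $\beta$.
\end{lemma}

\begin{proof}
Splitting $\{y:|x-y|\le r\}$ into dyadic shells gives $r^\beta\int(1+|x-y|)^{-\beta}d\mu_k(y)\le C\log r$ for every $x\in\Z$. If $|k-l|\ge2$, the distance between $J_k$ and $J_l$ is at least $(|k-l|-1)r$. Hence
\[
r^\beta\iint(1+|x-y|)^{-\beta}d\mu_k(x)d\mu_l(y)\le C(1+|k-l|)^{-\beta}\log r,
\]
and the same holds for the second family. Multiply the two bounds and use $\sum_{k,l}(1+|k-l|)^{-2\beta}\le C\nu^{2-\beta}$.
\end{proof}

The following lemma is the main step. Equal weights on all pairs can fail, because the pairs may come from a few dense clusters. In that case suitable weights are found inside a cluster.

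\begin{lemma}\label{L:select}
Let $\alpha\in\mathcal A$ and $p>0$. There are arbitrarily large $a$ and weights $w$ on $E^2$ such that $|n-m-a|\le a/\log a$ on the support of $w$ and $\I_\beta(w,a)\le\log^{-p}a$.
\end{lemma}

\begin{proof}
Put $q=(p+8)/\beta$, $M=\log^qL$ and $R=LM$. There are arbitrarily large $L=2^k$ with $N(L)\ge L^{2\beta}M^5$, since otherwise $W_{5q+2}(\alpha,L_0)$ would be finite for some $L_0$. Fix such an $L$. We first find $r\in[M/2,5R]$ and a weight $w^0$ on $E^2$ such that
\begin{equation}\label{w0}
\I_\beta(w^0,r)\le CM^{-\beta}\log^3L,\qquad w^0\{c_1r\le n-m\le2r\}\ge1/4,
\end{equation}
where $C$ and $c_1\in(0,1)$ depend only on $\beta$.

\emph{Case 1: $|E\cap I|\le M^2|I|^\beta$ for all intervals with $|I|\le5R$.} Take $r=L$. Let $w^0$ be uniform on a finite set of at least $L^{2\beta}M^5$ pairs with $L\le n-m<2L$. By a dyadic decomposition,
\[
\sum_{n'\in E,\ |n'-n|\le2R}(1+|n-n'|)^{-\beta}\le CM^2\log L,\qquad n\in\Z.
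\]
Consider two pairs $(n,m)$ and $(n',m')$ in the support. If $|n-n'|\le R$, then $|m-m'|\le2R$. These terms contribute at most $M^{-5}(CM^2\log L)^2$ to the energy. If $|n-n'|>R$, then $|m-m'|\ge R/2$. These terms contribute at most $2M^{-2\beta}$. Thus \eqref{w0} holds.

\emph{Case 2: $|E\cap I|>M^2|I|^\beta$ for some interval with $|I|\le5R$.} Call a non-empty interval $J$ heavy if $|E\cap J|\ge M|J|^\beta$. The interval $I$ contains $[M/2]$ disjoint intervals with $\lceil M|I|^\beta\rceil$ points of $E$ each, and all of them are heavy. In each of them choose a shortest heavy subinterval. The chosen lengths lie between $M$ and $5R$. Hence, for some $r\in[M/2,5R]$, there are $\nu\ge cM/\log L$ chosen intervals $J_1<\dots<J_\nu$ with lengths in $[r,2r)$.

Let $\mu_k$ be uniform on $E\cap J_k$. No proper subinterval of $J_k$ is heavy, so
\[
\mu_k(J)\le(|J\cap J_k|/|J_k|)^\beta\le(|J|/r)^\beta
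\]
for every interval $J$. Lemma~\ref{L:energy} gives the energy bound in \eqref{w0} for $w^0=\nu^{-1}\sum_k\mu_k\otimes\mu_k$. Also $w^0\{|n-m|<c_1r\}\le(2c_1+1/r)^\beta\le1/2$ if $c_1$ is small and $L$ is large. Since $w^0$ is symmetric, \eqref{w0} follows.

Now divide $[c_1r,2r]$ into $\lceil\log^2L\rceil$ equal parts. The lag $n-m$ falls in one of them with $w^0$-probability at least $1/(5\log^2L)$. Let $w$ be $w^0$ conditioned on this event, and let $a$ be the left end of that part. For large $L$ we have $c_1M/2\le a\le L^2$. Therefore
\[
|n-m-a|\le\frac{2a}{c_1\log^2L}\le\frac a{\log a},\qquad
\I_\beta(w,a)\le CM^{-\beta}\log^7L=\frac{C}{\log^{p+1}L}\le\frac1{\log^{p}a}.\qedhere
\]
\end{proof}

Let $(w_j^\circ,a_j)$ be an admissible sequence of weights on $E^2$. We move it to $\Lambda$ as follows. For $n\in E$ choose $\tau_n\in\Lambda$ at a bounded distance from $n$. Under Assumption~\ref{A2}(a) take the centre of a triple, and under (b) take the given point. Let $w_j$ be the image of $w_j^\circ$ under $(n,m)\mapsto(\tau_n,\tau_m)$. Under (a), spread in addition the mass of $(\tau_n,\tau_m)$ equally over the nine pairs formed by the two triples. All points move by bounded amounts, so $(w_j,a_j)$ is admissible.

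Let $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ be the scalar product and the norm of $L_2(w_j)$, and put $\phi_s(t,u)=\cos(s(t-u))$. The first statistic is
\[
Q_j(s)=\int\cos(s(t-u))\,X(t)X(u)\,dw_j(t,u).
\]

\begin{lemma}\label{L:unif}
Under Assumption~\ref{A1}, almost surely
\[
\sup_{0\le s\le a_j}\big|a_j^\beta Q_j(s)-c_0\langle\phi_s,\phi_{s_0}\rangle_j\big|=O(1/\log a_j).
\]
\end{lemma}

\begin{proof}
If $\Lambda$ is random, we condition on it. By Lemma~\ref{L:cov}, $a_j^\beta B(t-u)=c_0\phi_{s_0}(t,u)+O(1/\log a_j)$ on the support of $w_j$. So the bound holds for $\E Q_j(s)$.

A Gaussian quadratic form with matrix $A$ and covariance matrix $\Sigma$ has variance $\tr(A\Sigma A^\top\Sigma)+\tr(A\Sigma A\Sigma)\le2\tr(A\Sigma A^\top\Sigma)$. Hence
\[
\Var\big(a_j^\beta Q_j(s)\big)\le2a_j^{2\beta}\iint|B(t-t')B(u-u')|\,dw_j\,dw_j\le C\I_\beta(w_j,a_j)\le C\log^{-6}a_j.
\]
Apply \eqref{chaos} with $x=\log^2a_j$ at the points of a net of mesh $a_j^{-3}$ in $[0,a_j]$. Since $a_j\ge\sqrt j$, the probabilities $Ca_j^4\exp(-c\log^2a_j)$ are summable. The Borel--Cantelli lemma gives the claim on the net.

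Finally, $|Q_j'(s)|\le a_jZ_j$ for large $j$, where $Z_j=\int(X(t)^2+X(u)^2)\,dw_j$ has bounded mean and variance. By \eqref{chaos}, $Z_j=O(\log^2a_j)$ almost surely. This extends the claim to all $s\in[0,a_j]$.
\end{proof}

The next lemma expresses the absence of aliasing. Under Assumption~\ref{A2}(a), let $V$ be the difference of two independent variables that are uniform on $\{-\delta,0,\delta\}$. Under (b), let $V$ be any variable in $[-2D,2D]$ with a density bounded by $D$.

\begin{lemma}\label{L:alias}
For each compact interval $\cS'\subset\cS$ there is $\gamma(\cS')>0$ such that, for all such $V$, all $s,s'\in\cS'$ and all $z,z'\in\mathbb C$,
\[
\E\big(\re(ze^{isV}-z'e^{is'V})\big)^2\ge\gamma(\cS')^2\big(|z-z'|^2+|z'|^2(s-s')^2\big).
\]
\end{lemma}

\begin{proof}
Put $\zeta=z-z'$ and $\zeta'=z'(s-s')$. The left side is $\E g(V)^2$, where
\[
g(x)=\re\Big(\zeta e^{isx}+\zeta'\,\frac{e^{isx}-e^{is'x}}{s-s'}\Big).
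\]
For $s=s'$ the fraction is read as $ixe^{isx}$. The functions $g$ with $|\zeta|^2+|\zeta'|^2=1$ and $s,s'\in\cS'$ form a compact family for locally uniform convergence, and none of them is identically zero. It suffices to bound $\E g(V)^2$ from below on this family.

In case (a), $0<s\delta,s'\delta<\pi$. The Vandermonde determinant with nodes $e^{\pm is\delta},e^{\pm is'\delta}$, confluent when $s=s'$, shows that $g$ cannot vanish at four consecutive points of $\delta\Z$. So $\E g(V)^2>0$, and compactness applies.

In case (b), suppose that $\E g_k(V_k)^2\to0$. Along a subsequence $g_k\to g$, and then $\E g(V_k)^2\to0$. But $g$ has finitely many zeros in $[-2D,2D]$. Hence $P(|g(V_k)|\le\eps)\le1/2$ for some $\eps>0$ and all $k$, a contradiction.
\end{proof}

Put $\gamma_j=1/\log\log a_j$. Choose compact intervals $\cS_j\subset\cS$ that exhaust $\cS$ so slowly that $\cS_j\subset[0,a_j]$ and $\gamma(\cS_j)\ge\gamma_j$ for large $j$. Define
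\begin{equation}\label{est}
\widetilde\alpha_j=\frac12+\frac{\log\max_{0\le s\le a_j}|Q_j(s)|}{2\log a_j},\qquad
\widehat s_j=\mathop{\rm argmax}_{s\in\cS_j}\frac{Q_j(s)}{\|\phi_s\|_j}.
\end{equation}
Ties are resolved by taking the smallest value, and undefined statistics are set to zero. The second formula is a least squares fit of a cosine in the spirit of \cite{Lomb}, applied to products of observations.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold and let $(w_j^\circ,a_j)$ be admissible.
\begin{itemize}
\item[(i)] If $\log a_j\ge j^8$, then $\widetilde\alpha_j\to\alpha$ almost surely, provided that $s_0$ lies outside a Lebesgue null set that depends only on the weights $w_j$.
\item[(ii)] Under Assumption~\ref{A2}, $\widetilde\alpha_j\to\alpha$ and $\widehat s_j\to s_0$ almost surely for every $s_0\in\cS$. Moreover,
\begin{equation}\label{window}
\int\sin^2\big((\widehat s_j-s_0)d_{nm}\big)\,dw_j^\circ(n,m)\to0\quad\text{almost surely},
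\end{equation}
where $d_{nm}=\tau_n-\tau_m$ in case (a) and $d_{nm}=n-m$ in case (b).
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:unif},
\[
c_0\|\phi_{s_0}\|_j^2-O(1/\log a_j)\le a_j^\beta\max_{0\le s\le a_j}|Q_j(s)|\le c_0+o(1).
\]
So $\widetilde\alpha_j\to\alpha$ as soon as
\begin{equation}\label{nondeg}
\|\phi_{s_0}\|_j^2\ge(\log a_j)^{-1/2}\quad\text{for all large }j.
\end{equation}

(i) If $\|\phi_s\|_j^2<\eps^2/2$, then $w_j\{|\phi_s|<\eps\}\ge1/2$. For $d\ge1$, the set of $s\in[0,S]$ with $|\cos(sd)|<\eps$ has measure at most $C(S+1)\eps$. By Fubini's theorem, the set of $s\in[0,S]$ with $\|\phi_s\|_j^2<(\log a_j)^{-1/2}$ has measure $O((\log a_j)^{-1/4})=O(j^{-2})$. Hence \eqref{nondeg} holds for almost every $s_0$.

(ii) In case (b) we first replace the scalar products by their expectations. We have $2\langle\phi_s,\phi_{s'}\rangle_j=\Phi_j(s-s')+\Phi_j(s+s')$, where
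\[
\Phi_j(v)=\int\cos(v(\tau_n-\tau_m))\,dw_j^\circ(n,m).
\]
Let $(p_n)$ and $(q_n)$ be the marginals of $w_j^\circ$. Changing $\tau_n$ changes $\Phi_j(v)$ by at most $2(p_n+q_n)$. For large $j$, the integrand in the energy is at least $1$ on any two pairs of the support that share their first or their second coordinate. Therefore $\sum_n(p_n^2+q_n^2)\le2\I_\beta(w_j^\circ,a_j)\le C\log^{-4}a_j$. The bounded differences inequality \cite{McD} gives
\[
P\big(|\Phi_j(v)-\E\Phi_j(v)|>1/(2\log a_j)\big)\le2\exp(-c\log^2a_j).
\]
Use this on a net of mesh $a_j^{-2}$ in $[0,2a_j]$, together with $|\Phi_j'|\le2a_j$. Almost surely, for large $j$, all the products $\langle\phi_s,\phi_{s'}\rangle_j$ with $s,s'\in\cS_j$ are then within $1/\log a_j$ of their expectations.

In both cases the lag that corresponds to $(n,m)$ is $d_{nm}+V$. Apply Lemma~\ref{L:alias} with $z=Ae^{isd_{nm}}$ and $z'=A'e^{is_0d_{nm}}$. Almost surely, for large $j$, all real $A,A'$ and all $s\in\cS_j$,
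\begin{equation}\label{lower}
\|A\phi_s-A'\phi_{s_0}\|_j^2\ge\gamma_j^2\int\Big(|Ae^{i(s-s_0)d_{nm}}-A'|^2+A'^2(s-s_0)^2\Big)dw_j^\circ-\frac{(|A|+|A'|)^2}{\log a_j}.
\end{equation}
The choice $A=1$, $A'=0$ gives $\|\phi_s\|_j\ge\gamma_j/2$ on $\cS_j$, which implies \eqref{nondeg}. By Lemma~\ref{L:unif} and the definition of $\widehat s_j$,
\[
\frac{\langle\phi_{\widehat s_j},\phi_{s_0}\rangle_j}{\|\phi_{\widehat s_j}\|_j}\ge\|\phi_{s_0}\|_j-O\Big(\frac1{\gamma_j\log a_j}\Big).
\]
Let $A\phi_{\widehat s_j}$ be the orthogonal projection of $\phi_{s_0}$ on $\phi_{\widehat s_j}$. Then $|A|\le2/\gamma_j$ and $\|A\phi_{\widehat s_j}-\phi_{s_0}\|_j^2=O(1/(\gamma_j\log a_j))$. Since $|Ae^{ix}-1|\ge|\sin x|$ for real $A$, inequality \eqref{lower} with $A'=1$ yields
\[
(\widehat s_j-s_0)^2+\int\sin^2\big((\widehat s_j-s_0)d_{nm}\big)\,dw_j^\circ=O\Big(\frac1{\gamma_j^4\log a_j}\Big)\to0.\qedhere
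\]
\end{proof}

We will obtain rates from \eqref{window} by a counting bound. If $J$ consists of $\ell$ consecutive integers, $|v|\ge1/\ell$ and $0<\eps<1$, then for every $m$
\begin{equation}\label{count}
\big|\{n\in J:|\sin(v(n-m))|\le\eps\}\big|\le3\ell(\pi\eps+|v|).
\end{equation}
Indeed, these $n$ lie in at most $\ell|v|/\pi+2\le3\ell|v|$ intervals, each of length at most $\pi\eps/|v|$.

\section{Second discrete statistics}\label{sec:second}

In this section Assumptions~\ref{A1} and~\ref{A3} hold. After a change of the time unit, $\delta=1$ and $s_0\in(0,\pi)$. We keep only the triples centred at $E$ and take $\tau_n=n$. At level $j$ we use the observations in $[-j,j]$.

Let $K\ell=o(j)$. Cut $\Z\cap(-j,j)$ into consecutive groups of $K$ blocks of length $\ell$, discarding fewer than $K\ell$ points. Call a block rich if it contains at least $\rho\ell$ points of $E$. Call a group rich if it contains at least $\rho K$ rich blocks. For large $j$ the density of $E$ is at least $3\rho$ in the union of the groups, and it is at most $2\rho$ in a group that is not rich. So there are at least $\rho j/(K\ell)$ rich groups. To each rich block we attach the uniform distribution on its points of $E$.

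We first specify the weights for $\widehat s_j$. Take $K=\lceil\log j\rceil$ and $\ell=\lceil j\exp(-(\log\log j)^2)\rceil$. In a rich group, the last rich block is the first one shifted by $q\ell$, where $\rho K-1\le q\le K$. Keep the $\nu\ge\rho j/(K^2\ell)$ groups with the most frequent $q$. Let $\mu_k$ and $\mu_k'$ be the distributions of their first and last rich blocks, and put
\[
w_j^\circ=\frac1\nu\sum_{k=1}^\nu\mu_k'\otimes\mu_k,\qquad a_j=q\ell.
\]

\begin{lemma}\label{L:rate}
For these weights, $\widehat s_j-s_0=O(j^{-1+\eps})$ almost surely for every $\eps>0$.
\end{lemma}

\begin{proof}
The lags differ from $a_j$ by at most $\ell=O(a_j/\log a_j)$. By Lemma~\ref{L:energy}, $\I_\beta(w_j^\circ,a_j)\le CK^2\nu^{-\beta}\log^2j$, and $\nu$ grows faster than any power of $\log j$. So the sequence is admissible. If $1/\ell\le|v|\le\rho/30$, then \eqref{count} shows that $|\sin(v(n-m))|>\rho/30$ with $w_j^\circ$-probability at least $1/2$. By Theorem~\ref{T1}(ii), $|\widehat s_j-s_0|<1/\ell$ for all large $j$.
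\end{proof}

From now on $K=\lceil7/\rho\rceil$ is fixed and $\ell\asymp j^{1/9}$, so there are $\nu\asymp j/\ell$ rich groups. Let $\mu_{k1},\dots,\mu_{k4}$ be the distributions of the first, third, fifth and seventh rich blocks of the $k$th rich group. Two points in different ones of these four blocks are at a distance between $\ell$ and $K\ell$. For $t\in E$ put
\[
Y_s(t)=e^{-ist}\big(X(t+1)-2e^{-is}X(t)+e^{-2is}X(t-1)\big).
\]
For $s=s_0$ this filter moves one pole to the origin and suppresses the other. The filter coefficients and the second statistic are
\[
d_k(s)=\int Y_s\,d(\mu_{k2}-\mu_{k1}),\quad d_k'(s)=\int Y_s\,d(\mu_{k3}-\mu_{k4}),\quad
\Delta_\ell(s)=\frac1\nu\sum_{k=1}^\nu\re\big(d_k'(s)\overline{d_k(s)}\big).
\]
Let $M_\ell(b)$ be the average of
\[
\int_{t_3}^{t_4}\int_{t_1}^{t_2}(y-x)^{-b-2}\,dx\,dy
\]
over $k$ and over independent $t_i$ with laws $\mu_{ki}$. This known function has the form
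\begin{equation}\label{Mform}
M_\ell(b)=\int_\ell^{K\ell}z^{-b}\,d\pi_\ell(z),\qquad \pi_\ell\ge0,\qquad K^{-2}\le\pi_\ell([\ell,K\ell])\le K^2.
\end{equation}

\begin{lemma}\label{L:second}
There are $A_0>0$ and $A_2\in\R$, depending only on $f$, such that almost surely
\[
\Delta_\ell(\widehat s_j)=A_0M_\ell(\beta)+A_2M_\ell(\beta+2)+O\big(\ell^{-\beta}j^{-4/9}\log^2j\big).
\]
\end{lemma}

\begin{proof}
The statistic involves only lags of order $\ell$. Hence $\sup_s|\Delta_\ell'(s)|\le C\ell\max_{t\in\Z,|t|\le j}X(t)^2$, which is $O(\ell\log j)$ almost surely. By Lemma~\ref{L:rate}, we may replace $\widehat s_j$ by $s_0$. The process $Y_{s_0}$ has covariance function $\int e^{ixt}g(x)\,dx$, where
\[
g(x)=16\sin^4(s_0+x/2)\,f(s_0+x).
\]
Near $0$ we have $g(x)=|x|^{\beta-1}G(x)$ with $G\in C^4$ and $G(0)>0$. Near $-2s_0$, the function $g$ is $|x+2s_0|^{\beta+3}$ times a $C^4$ function.

\emph{The mean.} The real part $R(t)$ of the covariance function is the Fourier transform of the even part of $g$. Let $\chi\in C_c^\infty$ be even and equal to $1$ near $0$, and write
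\[
\tfrac12\big(g(x)+g(-x)\big)=|x|^{\beta-1}\big(G(0)+\tfrac12G''(0)x^2\big)\chi(x)+g_1(x).
\]
By Taylor's formula, $g_1\in C^3$, $g_1'''$ is absolutely continuous, and
\begin{equation}\label{g4}
|g_1^{(4)}(x)|\le\frac C{(1+|x|)^{1+4\alpha}}+C\sum_{x_0\in\{0,\pm2s_0\}}|x-x_0|^{\beta-1}\mathbf 1_{|x-x_0|\le1}.
\end{equation}
For $b>0$ the Fourier transform of $|x|^{b-1}\chi(x)$ is $2\Gamma(b)\cos(\pi b/2)t^{-b}+O(t^{-5})$ as $t\to\infty$, see \cite[\S2.8]{Erd}. Thus
\[
R(t)=A_0't^{-\beta}+A_2't^{-\beta-2}+R_1(t)+O(t^{-5}),\qquad R_1(t)=t^{-4}\int e^{ixt}g_1^{(4)}(x)\,dx,
\]
with $A_0'>0$. The mean $\E\Delta_\ell(s_0)$ is the average of
\[
R(t_4-t_1)-R(t_3-t_1)-R(t_4-t_2)+R(t_3-t_2).
\]
For the function $t^{-b}$ in place of $R$ this average equals $b(b+1)M_\ell(b)$. This gives the two main terms.

To treat $R_1$, let $\mu\in\{\mu_{k1},\mu_{k2}\}$ and $\mu'\in\{\mu_{k3},\mu_{k4}\}$. Their supports are at least $\ell$ apart. The identity $t^{-4}=\frac16\int_0^\infty v^3e^{-vt}dv$ therefore gives
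\[
\iint R_1(t-u)\,d\mu'(t)\,d\mu(u)=\frac16\int_0^\infty v^3e^{-v\ell}\int_\R g_1^{(4)}(x)P_{1,v}(x)\overline{P_{2,v}(x)}\,dx\,dv,
\]
where $P_{1,v}$ and $P_{2,v}$ are trigonometric polynomials whose coefficients are dominated by the masses of $\mu'$ and $\mu$. Each satisfies $|P|\le1$ and $\int_{-\pi}^\pi|P|^2\le C/\ell$. Use the first bound within distance $1/\ell$ of the points $x_0$. Elsewhere use the second, noting that by \eqref{g4} the $2\pi$-periodization of the remaining part of $|g_1^{(4)}|$ is at most $C\ell^{1-\beta}$. The inner integral is then $O(\ell^{-\beta})$. So $R_1$ contributes $O(\ell^{-\beta-4})=O(\ell^{-\beta}j^{-4/9})$.

\emph{The variance.} For $z\in\mathbb C^\nu$ consider the sequence $y=\sum_kz_k(\mu_{k2}-\mu_{k1})$ on $\Z$ and its partial sums $y_1(t)=\sum_{u\le t}y(u)$. The sequence $y_1$ vanishes outside the rich groups and is bounded by $|z_k|$ in the $k$th one. Hence $\sum_t|y(t)|^2\le C|z|^2/\ell$ and $\sum_t|y_1(t)|^2\le C\ell|z|^2$. With $\widehat y(x)=\sum_ty(t)e^{ixt}$ we also have $|\widehat y(x)|\le|x||\widehat y_1(x)|$. Splitting the integral at $|x|=1/\ell$ and using Parseval's identity, we get
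\[
\E\Big|\sum_kz_kd_k(s_0)\Big|^2=\int_\R|\widehat y|^2g\,dx\le C\ell^{-1-\beta}\sum_t|y_1(t)|^2+C\ell^{1-\beta}\sum_t|y(t)|^2\le C\ell^{-\beta}|z|^2.
\]
The same holds for $d_k'(s_0)$. So the covariance matrix of the real and imaginary parts of all these coefficients has operator norm $O(\ell^{-\beta})$. Consequently
\[
\Var\Delta_\ell(s_0)\le C\ell^{-2\beta}/\nu\le C\ell^{-2\beta}j^{-8/9}.
\]
Inequality \eqref{chaos} with $x=\log^2j$ and the Borel--Cantelli lemma complete the proof.
\end{proof}

Three scales suffice to eliminate $A_0$ and $A_2$. For $i=1,2,3$ put
\[
\ell_i=K^{3(i-1)}\lceil j^{1/9}\rceil,\qquad r_i(b)=\ell_1^2\,M_{\ell_i}(b+2)/M_{\ell_i}(b).
\]
Let $\widehat\alpha_j=(1-\widehat\beta_j)/2$, where $\widehat\beta_j$ minimizes over $b\in[0,1]$ the function
\[
\min_{x,y\in\R}\ \sum_{i=1}^3\big(\log|\Delta_{\ell_i}(\widehat s_j)|-\log M_{\ell_i}(b)-x-y\,r_i(b)\big)^2.
\]

\begin{theorem}\label{T2}
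Under Assumptions~\ref{A1} and~\ref{A3}, $\widehat\alpha_j-\alpha=O(j^{-4/9}\log^2j)$ almost surely.
\end{theorem}

\begin{proof}
Put $\eps_j=j^{-4/9}\log^2j$, $y_0=A_2/(A_0\ell_1^2)$ and $u=\widehat\beta_j-\beta$. Since $M_{\ell_i}(\beta)\asymp\ell_1^{-\beta}$ and $y_0^2=O(\eps_j)$, Lemma~\ref{L:second} gives
\[
\log|\Delta_{\ell_i}(\widehat s_j)|=\log M_{\ell_i}(\beta)+\log A_0+y_0r_i(\beta)+O(\eps_j).
\]
So the three residuals at the minimum are also $O(\eps_j)$.

By \eqref{Mform}, $-(\log M_{\ell_i})'(b)$ is an average of $\log z$ over $[\ell_i,K\ell_i]$. Hence
\[
\log M_{\ell_i}(\beta)-\log M_{\ell_i}(\widehat\beta_j)=u\lambda_i,\qquad\lambda_i\in[\log\ell_i,\log(K\ell_i)],
\]
and $|(\log r_i)'|\le\log K$. Also $K^{-2}\le K^{6(i-1)}r_i(b)\le1$. Subtracting the two sets of equations, we find $x,y\in\R$ such that
\[
u\lambda_i=x+yr_i+O(\eps_j+|u|\ell_1^{-2}),\qquad r_i=r_i(\widehat\beta_j),\quad i=1,2,3.
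\]
Elimination of $x$ and $y$ gives
\[
u\big((\lambda_3-\lambda_2)(r_1-r_2)-(\lambda_2-\lambda_1)(r_2-r_3)\big)=O(\eps_j+|u|\ell_1^{-2}).
\]
Here $2\log K\le\lambda_{i+1}-\lambda_i\le4\log K$, $r_1-r_2\ge K^{-2}-K^{-6}$ and $0\le r_2-r_3\le K^{-6}$. The coefficient of $u$ is therefore at least $2(K^{-2}-3K^{-6})\log K>0$, and $u=O(\eps_j)$.
\end{proof}

\section{Estimation of $(s_0,\alpha)$}\label{sec:main}

One more lemma is needed for the converse part of the main theorem. It changes the parameters without changing the covariance function at short lags. We apply it to densities such that
\begin{equation}\label{low}
f(\lambda)\ge c(1+\lambda^2)^{-r}\quad\text{for some }r\in\mathbb N.
\end{equation}
For example, $h(\lambda)=1/(1+\lambda^6)$ satisfies \eqref{low}, Assumption~\ref{A1} and the conditions on $h$ in \cite{AKO}.

\begin{lemma}\label{L:alt}
Let $f$ satisfy Assumption~\ref{A1} and \eqref{low}, and let $T>0$. For every $(s',\alpha')$ close enough to $(s_0,\alpha)$, with $\alpha'\le\alpha$, there is a density $\widetilde f$ that satisfies Assumption~\ref{A1} with the parameters $(s',\alpha')$ and has $\widetilde h^{(i)}(0)=h^{(i)}(0)$ for $0\le i\le4$. The difference $b=\widetilde B-B$ of the covariance functions is smooth and has the following properties.
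\begin{itemize}
\item[(i)] $b=0$ on $[-T,T]$, and $b^{(i)}(t)=O(|t|^{-\beta})$ for every $i$.
\item[(ii)] If $\alpha'=\alpha<1/4$, then $\int_\R b^{(i)}(t)^2dt\le C_i|s'-s_0|^{1-4\alpha}$ for every $i$.
\item[(iii)] Let $F\subset\R$ be finite and let $U$ be its $1$-neighbourhood. The symmetrized Kullback--Leibler divergence between the laws of $(X(t))_{t\in F}$ under $f$ and $\widetilde f$ is at most
\[
C\sum_{i=0}^{2r}\iint_{U\times U}b^{(i)}(t-u)^2\,dt\,du.
\]
\end{itemize}
The constants in (ii), (iii) and in Assumption~\ref{A1} for $\widetilde h$ do not depend on $(s',\alpha')$ or $F$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-2s_0,2s_0]$. Put
\[
f_1(\lambda)=h(\lambda)\,|\lambda^2-s_0^2|^{-2\alpha(1-\chi(\lambda))}\,|\lambda^2-s'^2|^{-2\alpha'\chi(\lambda)}.
\]
This density satisfies \eqref{low} and Assumption~\ref{A1} with the parameters $(s',\alpha')$, with uniform constants. Its numerator $h_1$ equals $h$ on $[-2s_0,2s_0]$. The difference $f_1-f$ has a fixed compact support, and $\eps:=\|f_1-f\|_{L_1}\to0$ as $(s',\alpha')\to(s_0,\alpha)$.

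Let $b_1(t)=\int e^{it\lambda}(f_1-f)(\lambda)\,d\lambda$. Then $|b_1^{(i)}|\le C_i\eps$. By Lemma~\ref{L:cov}, $b_1(t)=O(|t|^{-\beta})$. The same decay holds for all derivatives, because $b_1$ equals its convolution with a suitable Schwartz function.

The eight even functions $1$, $t^2$, $t^4$ and $\partial_s^i\cos(st)|_{s=s'}$, $0\le i\le4$, are linearly independent on $(T,T+1)$. Choose even smooth functions $k_1,\dots,k_8$, supported in $T<|t|<T+1$, that are biorthogonal to them when $s'=s_0$. The matrix of scalar products has a bounded inverse for $s'$ near $s_0$. Let $\chi_1\in C_c^\infty$ be even and equal to $1$ on $[-T,T]$. There are then numbers $x_l=O(\eps)$ such that
\[
k=\chi_1b_1-\sum_{l=1}^8x_lk_l
\]
is orthogonal to the eight functions. Put $\varphi(\lambda)=(2\pi)^{-1}\int e^{-i\lambda t}k(t)\,dt$. This function is real and even, and all its Schwartz seminorms are $O(\eps)$. Its derivatives of orders $0,\dots,4$ vanish at $0$ and $\pm s'$.

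Define $\widetilde f=f_1-\varphi$. For small $\eps$ it satisfies \eqref{low} with a uniform constant. Its numerator $\widetilde h=h_1-\varphi(\lambda)|\lambda^2-s'^2|^{2\alpha'}$ belongs to $C^4$ and has all the required properties. Since $b=b_1-k$ and $k=b_1$ on $[-T,T]$, statement (i) follows.

For (ii) put $v=|s'-s_0|$. At a distance $y\ge2v$ from $\{\pm s_0\}$ we have $|f_1-f|\le Cvy^{-1-2\alpha}$. The integral of $f_1^2+f^2$ over the remaining set is $O(v^{1-4\alpha})$. So $\|f_1-f\|_{L_2}^2\le Cv^{1-4\alpha}$. Plancherel's identity bounds the derivatives of $b_1$, and the inequality $\eps\le C\|f_1-f\|_{L_2}$ bounds those of $k$.

For (iii) let $d\mu=(1+\lambda^2)^{-r}d\lambda$, and let $\Gamma$ be the Gram matrix of the functions $e^{it\lambda}$, $t\in F$, in $L_2(\mu)$. Both covariance matrices $\Sigma$ and $\widetilde\Sigma$ dominate $c\Gamma$. With $\Xi=\widetilde\Sigma-\Sigma$, the divergence equals
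\[
\tfrac12\tr\big(\Sigma^{-1}\Xi\,\widetilde\Sigma^{-1}\Xi\big)\le C\|\Gamma^{-1/2}\Xi\,\Gamma^{-1/2}\|_{\rm HS}^2.
\]
Take a smooth function $\omega$ that equals $1$ on $F$, is supported in $U$, and has derivatives bounded independently of $F$. By Fourier inversion,
\[
G(t,u):=\omega(t)\omega(u)b(t-u)=\iint e^{it\lambda-iu\lambda'}\Psi(\lambda,\lambda')\,d\mu(\lambda)\,d\mu(\lambda'),
\]
where $\|\Psi\|_{L_2(\mu\otimes\mu)}^2\le C\sum_{i,l\le r}\|\partial_t^i\partial_u^lG\|_{L_2}^2$. On $F\times F$ the function $G$ coincides with $\Xi$. Hence the entries of $\Gamma^{-1/2}\Xi\,\Gamma^{-1/2}$ are the coefficients of $\Psi$ with respect to an orthonormal system. Bessel's inequality gives (iii).
\end{proof}

We can now state the main result. An estimator $\widehat s(\theta)$ or $\widehat\alpha(\theta)$ is a function of the observations $X(t)$, $t\in\Lambda\cap[-\theta,\theta]$. It may depend on the sampling scheme, but not on $s_0$, $\alpha$ or $h$.

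\begin{theorem}\label{main}
Let Assumption~\ref{A1} hold, and let $\Lambda\subset\R$ be any set with a skeleton $E$. Limits are taken as $\theta\to\infty$.
\begin{itemize}
\item[(i)] There are an estimator and a Lebesgue null set such that $\widehat\alpha(\theta)\to\alpha$ almost surely for all $\alpha\in\mathcal A$ and all $s_0$ outside this set.
\item[(ii)] Under Assumption~\ref{A2} there are estimators such that $\widehat s(\theta)\to s_0$ and $\widehat\alpha(\theta)\to\alpha$ almost surely for all $\alpha\in\mathcal A$ and all $s_0\in\cS$.
\item[(iii)] Under Assumption~\ref{A3} there are estimators such that, for all $\alpha\in(0,1/2)$ and $\eps>0$, almost surely
\[
\widehat s(\theta)-s_0=O(\theta^{-1+\eps}),\qquad\widehat\alpha(\theta)-\alpha=O(\theta^{-4/9}\log^2\theta).
\]
\item[(iv)] Suppose that $W_0(\alpha,L)<\infty$ for some $L$, and that $f$ satisfies \eqref{low}. For every $(s',\alpha')$ close enough to $(s_0,\alpha)$, with $\alpha'\le\alpha$, there is a density $\widetilde f$ as in Lemma~\ref{L:alt} such that the laws of $(X(t))_{t\in\Lambda}$ under $f$ and $\widetilde f$ are equivalent. Hence neither parameter has a consistent estimator, even if the other is known.
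\end{itemize}
In particular, (i) and (ii) apply when $\alpha>\alpha^*$, and (iv) applies when $\alpha<\alpha^*$, where $\alpha^*$ is given by \eqref{crit}.
\end{theorem}

\begin{proof}
(i), (ii). Suppose that $\mathcal A$ is not empty. Choose $\alpha_j\in\mathcal A$ so that every $\alpha\in\mathcal A$ satisfies $\alpha\ge\alpha_j$ for large $j$, and put $\beta_j=1-2\alpha_j$. Lemma~\ref{L:select} provides weights $w_j^\circ$ and scales $a_j$ with $\log a_j\ge j^8$ and $\I_{\beta_j}(w_j^\circ,a_j)\le\log^{-j}a_j$. If $\beta\le\beta_j$, Jensen's inequality gives
\[
\I_\beta(w_j^\circ,a_j)\le\I_{\beta_j}(w_j^\circ,a_j)^{\beta/\beta_j}\le\log^{-j\beta}a_j.
\]
So this one sequence is admissible for every $\alpha\in\mathcal A$. Use the statistics \eqref{est} at the largest level $j\le\theta$ for which $w_j$ is supported in $[-\theta,\theta]^2$. This level tends to infinity, and Theorem~\ref{T1} applies.

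(iii). Apply Lemma~\ref{L:rate} and Theorem~\ref{T2} to the process $X(\delta\,\cdot)$ with $j=[\theta/\delta]$.

(iv). Let $D$ bound the Hausdorff distance between $\Lambda$ and $E$. Apply Lemma~\ref{L:alt} with $T=L+2D+2$. By its parts (i) and (iii), the divergence is at most $CW_0(\alpha,L)$ for every finite $F\subset\Lambda$. Two Gaussian laws whose finite-dimensional marginals have bounded symmetrized divergences are equivalent \cite{Haj}. A sequence of statistics cannot converge in probability to different constants under equivalent laws. The last claim follows by taking $s'=s_0$ or $\alpha'=\alpha$.
\end{proof}

Part (iv) allows $\Lambda$ to contain whole unit cells. Thus, over this model, refining the grid near the existing observations does not change the threshold.

We next compare Theorem~\ref{main} with \cite[Theorem 3]{AKO}. For the rest of this section, $a_j$, $\gamma_j$, $m_j$ and $r_j$ have the meaning they have there. In that theorem the process is observed on the grid of step $\delta_j$ in $[-\theta_j,\theta_j]$. The estimators use $m_j$ filter coefficients at a scale $a_j$ that grows at least geometrically. Their shifts lie in the window and are $\gamma_j$-separated. The hypotheses include $h\in C^4$, $h(s_0)>0$, $B(0)-B(t)\le C|t|^\eta$ for some $\eta\in(0,2]$, and
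\begin{equation}\label{AKOcond}
\sum_j\frac1{r_j^2}\Big(\frac1{m_j}+\frac{a_j^2}{\gamma_j^2m_j}+\theta_j^2\delta_j^\eta\Big)<\infty,\qquad r_j\downarrow0.
\end{equation}
The conclusion is that both errors are almost surely $O(\max(a_j^2r_j,a_j^{-2}))$. (The normalizing constant $c_3$ of these estimators should be read as in \cite{AAFO}.) This bound tends to zero only if $a_j^2r_j\to0$.

\begin{remark}\label{rem:compare}
Since $2\theta_j\ge(m_j-1)\gamma_j$, the first two terms in \eqref{AKOcond} force $a_j/(r_j^2\theta_j)\to0$. For large $j$ the bound of \cite{AKO} is therefore at least
\[
\max\big(a_j^{5/2}\theta_j^{-1/2},a_j^{-2}\big)\ge\theta_j^{-2/9}.
\]
The third term forces the sample size to exceed $\theta_j^{1+2/\eta}\ge\theta_j^2$. Theorem~\ref{main}(iii) uses $O(\theta)$ observations.
\end{remark}

\begin{corollary}\label{cor}
Assume only the hypotheses of \cite[Theorem 3]{AKO}, with $a_j^2r_j\to0$. The same data yield estimators of $s_0$ and $\alpha$ whose errors are almost surely $O(\theta_j^{-1+\eps})$, for every $\eps>0$, and $O(\theta_j^{-4/9}\log^2\theta_j)$, respectively.
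\end{corollary}

\begin{proof}
Fix an integer $k>s_0$. Let $\psi_k$ be a real even Schwartz function whose Fourier transform has compact support and equals $1$ on $[-k,k]$. The process $X_k=\psi_k*X$ satisfies Assumption~\ref{A1} with the same $(s_0,\alpha)$. For $t\in k^{-1}\Z$ with $|t|\le\theta_j/2$, approximate $X_k(t)$ by the observable quantity
\[
\int_{-\theta_j}^{\theta_j}\psi_k(t-u)\,X(\delta_j[u/\delta_j])\,du.
\]
The error is Gaussian, with standard deviation $O(\delta_j^{\eta/2}+\theta_j^{-1})=O(\theta_j^{-1})$. By Remark~\ref{rem:compare}, $\theta_j\ge a_j$ for large $j$. The Borel--Cantelli lemma then shows that the largest of these errors is almost surely $O(\theta_j^{-1}\log\theta_j)$.

Compute the statistics of Section~\ref{sec:second} for $X_k$, with $\delta=1/k$, from these approximations. Both $Q$ and $\Delta$ change by $O(\theta_j^{-1}\log^2\theta_j)$, uniformly in $s$. This is absorbed by the error terms of Lemmas~\ref{L:unif} and~\ref{L:second}. So the proofs of Lemma~\ref{L:rate} and Theorem~\ref{T2} give the stated rates, almost surely for all integers $k>s_0$ at once.

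Finally take $k=[\bar s_{j-1}]+2$, where $\bar s_{j-1}$ is the estimator of $s_0$ from \cite{AKO} at level $j-1$. Almost surely this $k$ eventually takes at most two values, and both exceed $s_0$.
\end{proof}

\section{Examples}\label{sec:ex}

First let the sampling times be $n^b+U_n$, $n\in\mathbb N$, where $b>1$ and the $U_n$ are independent and uniform on a fixed interval. Assumption~\ref{A2}(b) holds with $E=\{[n^b]\}$. The series $W_0$ converges together with $\sum_nn^{-2\beta(b-1)}\sum_{k<n}k^{-2\beta}$, that is, exactly when $2\beta(b-1)>1$ and $\beta b>1$. Hence
\[
\alpha^*=\min\Big(\frac{2b-3}{4(b-1)},\ \frac{b-1}{2b}\Big).
\]
For $b=3/2$ both parameters can be estimated for every $\alpha$, from about $\theta^{2/3}$ observations. For $b=2$ and $b=3$ the critical values are $1/4$ and $1/3$.

Sampling at random locations was proposed as an open direction in \cite{AKO}. Let $\Lambda$ be a Poisson process on $(0,\infty)$, independent of $X$, with intensity $(1+t)^{-\sigma}$, where $0\le\sigma<1$. Put $E=\{[t]:t\in\Lambda\}$.

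\begin{theorem}\label{T:Poisson}
Let Assumption~\ref{A1} hold and let $x\in(0,1)$.
\begin{itemize}
\item[(i)] There are estimators, depending only on $x$, such that almost surely $\widehat\alpha(\theta)\to\alpha$ and $\widehat s(\theta)-s_0=O(\theta^{-x}\log\theta)$ whenever $x(1-4\alpha)<1-2\sigma$.
\item[(ii)] Let $\alpha<1/4$, $\sigma<1/2$ and $x(1-4\alpha)>1-2\sigma$, and let $f$ satisfy \eqref{low}. There are densities $\widetilde f_\theta$ as in Lemma~\ref{L:alt}, with parameters $(s_0+\theta^{-x},\alpha)$, such that the total variation distance between the laws of the data in $[0,\theta]$ under $f$ and $\widetilde f_\theta$ tends to zero.
\item[(iii)] If $\sigma>\max(1/2,2\alpha)$ and $f$ satisfies \eqref{low}, the conclusion of Theorem~\ref{main}(iv) holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Given $E$, the first points of the occupied cells are independent and have densities bounded by $2e$. So Assumption~\ref{A2}(b) holds conditionally. It suffices to consider $\theta=2^j$. Put
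\[
a=\lceil\theta^x\rceil,\quad\ell=\lceil a/\log a\rceil,\quad\nu=[\theta/(4a)],\quad\rho=\theta^{-\sigma},\quad H=\nu\rho^2\ell^2.
\]
For $k\le\nu$ let $J_k=\theta/2+2a(k-1)+\{0,\dots,\ell-1\}$ and $J_k'=J_k+a$. The points of these disjoint intervals belong to $E$ independently, with probabilities of order $\rho$. Let $\Pi=\bigcup_kJ_k'\times J_k$, and let $w_j^\circ$ be uniform on $\Pi\cap E^2$. The condition on $x$ implies that $a^{2\beta}/H\le\theta^{-\eps}$ for some $\eps>0$ and large $\theta$.

Fix a subset of $\Pi$ that contains at least half of its pairs, and let $Z$ be the number of them that lie in $E^2$. Then $\E Z\asymp H$. Let $\Theta$ be the expected number of ordered couples of such pairs that are equal or share a point. We have $\Theta\le CH(1+\rho\ell)$. So $(\E Z)^2/\Theta\ge c\min(H,\nu\rho\ell)$, which grows like a positive power of $\theta$. We use $\Var Z\le\Theta$ and Janson's inequality \cite[Theorem 2.14]{JLR},
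\[
P(Z\le\E Z/2)\le\exp\big(-(\E Z)^2/(8\Theta)\big).
\]
First, by Chebyshev's inequality, $|\Pi\cap E^2|\asymp H$ almost surely. Second, if $1/\ell\le|v|\le1/30$, then by \eqref{count} at least half of the pairs in $\Pi$ satisfy $|\sin(v(n-m))|>1/30$. Applying Janson's inequality on a net of mesh $a^{-2}$, we obtain, almost surely for large $j$,
\begin{equation}\label{Pwin}
\inf_{1/\ell\le|v|\le1/30}\int\sin^2(v(n-m))\,dw_j^\circ\ge c.
\end{equation}

For the energy, note that
\[
\E\sum_{m\in E\cap J_k}\ \sum_{m'\in E\cap J_l}(1+|m-m'|)^{-\beta}\le\frac{C\rho^2\ell^{2-\beta}}{(1+|k-l|)^\beta}+C\rho\ell\,\mathbf 1_{k=l}.
\]
The sums for $J_k',J_l'$ are independent of these and satisfy the same bound. Therefore
\[
\E\big(|\Pi\cap E^2|^2\,\I_\beta(w_j^\circ,a)\big)\le CH^2\big(\nu^{-\beta}\log^2a+a^{2\beta}/H\big).
\]
By Markov's inequality and the Borel--Cantelli lemma, the energy is almost surely eventually below a negative power of $\theta$. So the weights are admissible. Theorem~\ref{T1}(ii) gives consistency, and together with \eqref{Pwin} it gives $|\widehat s_j-s_0|<1/\ell$ for large $j$.

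(ii) Apply Lemma~\ref{L:alt} with $T=2$ and $F=\Lambda\cap[0,\theta]$. We have $P(t\in U)\le p(t):=C(1+|t|)^{-\sigma}\mathbf 1_{|t|\le\theta+1}$, and the events $t\in U$ and $u\in U$ are independent when $|t-u|>2$. The law of $\Lambda$ is the same under both hypotheses. Hence the divergence between the laws of the data is at most
\[
C\sum_{i\le2r}\iint p(t)p(u)\,b^{(i)}(t-u)^2\,dt\,du\le C\|p\|_{L_2}^2\,\theta^{-x(1-4\alpha)}\le C\theta^{1-2\sigma-x(1-4\alpha)}\to0.
\]
Pinsker's inequality gives the claim.

(iii) For $\sigma>1/2$ we have $\E N(L)\le CL\sum_{m\ge1}m^{-\sigma}(m+L)^{-\sigma}\le CL^{2-2\sigma}$. If also $\sigma>2\alpha$, then $W_0(\alpha,2)<\infty$ almost surely. The proof of Theorem~\ref{main}(iv) applies with $L=2$ and $D=1$, and $\widetilde f$ does not depend on the realization of $\Lambda$.
\end{proof}

So Poisson sampling has three regimes. If $\sigma<2\alpha$, every exponent below $1$ is attained for $s_0$. If $2\alpha\le\sigma<1/2$, the best exponent that can hold uniformly near $f$ is $(1-2\sigma)/(1-4\alpha)$. If $\sigma>\max(1/2,2\alpha)$, estimation is impossible. For $\alpha>1/4$ the middle regime is empty, and the error jumps from nearly $\theta^{-1}$ to inconsistency.

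\section{Conclusion}\label{sec:concl}

Apart from aliasing, the possibility of estimating cyclic long-memory parameters is decided by the number of pairs of observed cells at large distances. A dense or regular grid is not needed, and the rates $\theta^{-1+\eps}$ and $\theta^{-4/9}\log^2\theta$ survive any pattern of gaps that leaves a positive density of triples.

The following questions remain open:
\begin{itemize}
\item[--] the borderline case in which $W_0$ diverges for all $L$ but some $W_p$ converges, which can occur only at $\alpha=\alpha^*$;
\item[--] optimal rates and limit distributions for general sparse sets;
\item[--] non-Gaussian processes and random fields;
\item[--] the finite-sample behaviour of the estimators, which was not studied here.
\end{itemize}

\end{document}
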